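\documentclass[12pt]{amsart}
\usepackage{mathtools,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}

\title[Weak observability with time-dependent potentials]{Weak Observability of Wave Equations with Time-Dependent Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study wave equations whose potential is merely bounded in space and time. We assume that the domain carries a convex function without critical points, and we observe the part of the boundary where its gradient points outward. Strict convexity is not required, so the geometric control condition may fail, as it does for one side of a rectangle. For potentials of any size, we prove that a state of frequency $\lambda$ is observable over $(-C\lambda,C\lambda)$ with a loss of half a derivative. The interval $(0,C\lambda)$ suffices if the potential is real and uniformly Lipschitz in time. Two examples with complex potentials show that the first result is sharp. On a rectangle, a state of frequency at most $\lambda$ can be exactly invisible for $|t|\le c\lambda$. On a flat cylinder, a nonzero state can be invisible for all $t\geq0$. The positive results come from a resolvent test at complex frequencies. For abstract wave equations, this test gives the exact threshold on the size of bounded time-dependent perturbations below which the two-sided estimate persists.
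\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ and $Y$ are complex Hilbert spaces and $A_0$ is a strictly positive self-adjoint operator in $H$ with compact resolvent. We write $H_\beta$, $\beta\in\R$, for the scale of spaces with norms $\|A_0^{\beta/2}u\|_H$, and we fix $C_0\in\mathcal L(H_2,Y)$. We study the observed system
\begin{equation}\label{system}
\left\{\begin{array}{l}
\ddot u(t)+A_0u(t)+B(t)u(t)=0,\qquad t\in\R,\\
w(t)=C_0u(t),\\
(u(0),\dot u(0))=z_0=(u_0,u_1),
\end{array}\right.
\end{equation}
where $B(t)$ is a bounded, strongly measurable family in $\mathcal L(H_1,H)$. In the model case $A_0$ is a Dirichlet Laplacian, $B(t)$ is multiplication by a potential $V(t,x)$, and $C_0u$ is the normal derivative on a part $\Gamma$ of the boundary. The inverse problem is to find $z_0$ from $w$.

Set $P=\partial_t^2+A_0$, $z=(u,\dot u)$ and $X=H_1\times H$, and let $\|\cdot\|_*$ be the norm of $H_{1/2}\times H_{-1/2}$. A function $u$ has \emph{finite energy} on a compact interval $J$ if $z\in C(J;X)$ and $Pu\in L^2(J;H)$. We assume that $C_0$ is admissible for the equation $Pu=0$ in the sense of \cite{TW}. Duhamel's formula then defines $C_0u\in L^2(J;Y)$ for every such function.

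\begin{definition}
The frequency of $z\in X\setminus\{0\}$ is $\lambda(z)=\|z\|_X^2/\|z\|_*^2$.
\end{definition}

\begin{definition}
The system \eqref{system} is weakly observable with time $\mathtt T$ and constant $\Psi$, two positive functions, if its nonzero solutions satisfy
\begin{equation}\label{weak}
\Psi(\lambda(z_0))\,\|z_0\|_X^2\le\int_{-\mathtt T(\lambda(z_0))}^{\mathtt T(\lambda(z_0))}\|C_0u\|_Y^2\,dt.
\end{equation}
It is forward weakly observable if the lower limit of integration can be replaced by $0$.
\end{definition}

\begin{remark}\label{linearform}
Up to the value of $C$, inequality \eqref{weak} with $\mathtt T(\lambda)=C\lambda$ and $\Psi(\lambda)=(C\lambda)^{-1}$ is equivalent to
\begin{equation}\label{linear}
\|z_0\|_*^2\le C\int_{-T}^T\|C_0u\|_Y^2\,dt+\frac CT\|z_0\|_X^2\qquad\text{for all }T>0.
\end{equation}
In one direction, take $T=2C\lambda(z_0)$. In the other, note that the last term suffices when $T\le C\lambda(z_0)$. The frequency used in \cite{CT} is $\lambda_{|A|}(z)=\|z\|^2_{H_{3/2}\times H_{1/2}}/\|z\|_X^2$. Since $\lambda\le\lambda_{|A|}$ by the Cauchy--Schwarz inequality, \eqref{linear} also gives \eqref{weak} with that frequency.
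\end{remark}

Observation times that depend on the frequency of the state were characterized, for $B=0$, by Ammari and Triki \cite{AT} and by Charaf and Triki \cite{CT}, using the resolvent method of \cite{BZ,Mi}. For one side of a rectangle, \cite{CT} obtains $\mathtt T\simeq\lambda^2$ and $\Psi\simeq\lambda^{-2}$. See also \cite{Ph} for cylindrical domains, and \cite{HHO} for Hautus tests for the exact observability of non-autonomous systems.

When the potential is analytic in time, a long observation only improves the stability. Uniqueness already holds in a fixed time \cite{Ta,RZ}, with a logarithmic estimate \cite{LL}. Without analyticity, local uniqueness fails across timelike planes \cite{AB}, and even the geometric control condition of \cite{BLR} does not ensure observability \cite{LLZ,Inv}. The usual results for large bounded potentials rest on a \emph{strictly} convex function \cite{DZZ,BBE}, which excludes trapped rays. For planes there is the global uniqueness theorem of Kenig, Ruiz and Sogge \cite{KRS}, which assumes that the solution and the potential lie in Lebesgue spaces over all of space-time. We know of no observability inequality for general large bounded potentials in the presence of trapped rays.

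Our aim is to prove such an inequality when the convexity degenerates, and to show that a frequency-dependent time is then indispensable, even for uniqueness. The main obstacle is that a rough potential can raise the frequency linearly in time, while the time needed to see a given frequency is also linear. For a large potential the solution can stay ahead of the observer forever. We show that it cannot do so in both directions of time.

Section \ref{sec2} characterizes \eqref{linear} by a resolvent inequality for $(A_0,C_0)$ (Theorem \ref{main}), with proofs in the Appendix. Section \ref{sec3} treats forward observation for self-adjoint perturbations that are Lipschitz in time. Section \ref{sec4} applies these results to boundary observation (Theorem \ref{geo}) and to semilinear waves in the plane (Corollary \ref{nonlinear}), and gives the two counterexamples (Theorems \ref{rect} and \ref{cyl}).

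\section{Characterization of weak observability under time-dependent perturbations}\label{sec2}

We measure the perturbation with two Hilbert norms, which will later contain a Carleman weight. The norm $\|\cdot\|_F$ is equivalent to $\|\cdot\|_H$. The norm $\|\cdot\|_S$ is defined on $H_1$ and satisfies $c\|\phi\|_H\le\|\phi\|_S\le C\|\phi\|_{H_1}$. We say that $B$ has \emph{size} $K>0$ if $\|B(t)\phi\|_F\le K\|\phi\|_S$ for all $t$ and $\phi$. For $u$ of finite energy on $J$, put
\[
g_u=\big(\|Pu\|_F-K\|u\|_S\big)_+,\qquad D_J(u)=\int_J\big(\|C_0u\|_Y^2+g_u^2\big)\,dt .
\]
Thus $g_u=0$ if $u$ solves \eqref{system} with $B$ of size $K$.

\begin{definition}
The pair $(A_0,C_0)$ passes the resolvent test with constant $\delta$ if, for some $m>0$,
\begin{equation}\label{test}
\|\phi\|_S\le\delta\|(A_0-\zeta^2)\phi\|_F+m\|C_0\phi\|_Y\qquad\text{for all }\zeta\in\mathbb C,\ \phi\in H_2.
\end{equation}
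\end{definition}

\begin{theorem}\label{main}
$(i)$ Assume \eqref{test} and $K\delta<1$. There is $C>0$ such that
\begin{equation}\label{mainineq}
\|z(0)\|_*^2\le C D_{[-T,T]}(u)+\frac CT\|z(0)\|_X^2
\end{equation}
for all $T>0$ and all $u$ of finite energy on $[-T,T]$. In particular \eqref{system} is weakly observable with $\mathtt T(\lambda)=2C\lambda$ and $\Psi(\lambda)=(2C\lambda)^{-1}$, for every $B$ of size $K$.

$(ii)$ Conversely, let $\|\cdot\|_S$ be equivalent to $\|\cdot\|_H$. If \eqref{linear} holds with one constant for all time-independent $B$ of size $K$, then \eqref{test} holds with $\delta=1/K$.
\end{theorem}

\begin{remark}
In the setting of $(ii)$, the threshold size for \eqref{linear} is therefore exactly $1/\inf\delta$. It is the same for constant and for time-dependent perturbations. This is an analogue of Eising's formula for the distance to uncontrollability of a pair of matrices \cite{Ei}.
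\end{remark}

The theorem is proved in the Appendix, together with the following three lemmas. The first two assume \eqref{test} and $K\delta<1$. In all three, $u$ is any function of finite energy on the interval concerned, and the constants do not depend on $u$, $\chi$, $\beta$, $\ell$ or $T$.

\begin{lemma}\label{window}
For $\beta\in\R$ and real $\chi\in C_c^\infty$,
\[
\int e^{-2\beta t}\chi^2\|u\|_S^2\,dt\le C\int e^{-2\beta t}\Big\{\chi^2\big(\|C_0u\|_Y^2+g_u^2\big)+\big(\dot\chi^2+\ddot\chi^2\big)\|z\|_X^2\Big\}\,dt .
\]
\end{lemma}

\begin{lemma}\label{growth}
There is $M\ge4$ such that, for $1\le\ell\le T/M$,
\[
\int_0^{T/M}\|u\|_S^2\,dt\le C\Big(D_{[0,T]}(u)+\frac1\ell\|z(0)\|_X^2+\int_0^\ell\|u\|_S^2\,dt\Big).
\]
\end{lemma}

\begin{lemma}\label{trace}
For $\ell>0$,
\[
\|z(0)\|_*^2\le C\int_0^\ell\big(\|u\|_H^2+\|Pu\|_H^2\big)\,dt+\frac1\ell\|z(0)\|_X^2 .
\]
\end{lemma}

\section{Forward weak observability for self-adjoint perturbations}\label{sec3}

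If $u_1=0$ or $u_0=0$, Theorem \ref{main} applies to the even or odd extension of $u|_{t\geq0}$, so positive times suffice. For general data they do not, by Theorem \ref{cyl}. We recover forward observability under an assumption that slows the transfer of energy to high frequencies. In this section $\|\cdot\|=\|\cdot\|_H$.

\begin{theorem}\label{forward}
Assume \eqref{test} and $K\delta<1$, with $\|\cdot\|_S$ equivalent to $\|\cdot\|_H$. Let $B$ have size $K$, be self-adjoint on $H$, and satisfy $\|B(t)-B(s)\|_{\mathcal L(H)}\le K_1|t-s|$. Then the solutions of \eqref{system} satisfy
\[
\|z_0\|_*^2\le C\int_0^T\|C_0u\|_Y^2\,dt+\frac CT\|z_0\|_X^2\qquad\text{for all }T>0,
\]
where $C$ depends on $B$ only through $K$ and $K_1$.
\end{theorem}

\begin{proof}
We may assume that $T$ is large. Let $R=T/(4M)$ and $0<\varepsilon<1$, and set
\begin{gather*}
I=\int_0^{4R}\|u\|^2dt,\qquad \cN=\int_0^T\|C_0u\|_Y^2\,dt+\frac{\|z_0\|_X^2}T,\\
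\cN_1=\cN+\frac IT,\qquad \cN_2=\frac{\cN_1}\varepsilon+\varepsilon I .
\end{gather*}
We shall prove $I\le C\cN_2$ with $C$ independent of $\varepsilon$ and $T$. Choosing $\varepsilon$ small and then $T$ large gives $I\le C\cN$, and Lemma \ref{trace} with $\ell=4R$ concludes.

\emph{Step 1: late times.} If $Pv+Bv=G$, let $E_v=\|(v,\dot v)\|_X^2+\langle Bv,v\rangle$. Then
\begin{equation}\label{energy}
|\dot E_v|\le K_1\|v\|^2+2\|G\|\|\dot v\|,\qquad
\int_R^{2R}|E_v|\le C\int_{R/2}^{5R/2}\big(\|v\|^2+\|\dot v\|^2+\|G\|^2\big).
\end{equation}
The first inequality is the energy identity. For the second, take the scalar product of the equation with $\chi^2v$, for a cutoff $\chi$, and integrate by parts. The first inequality with $v=u$ yields $\int_0^{4R}\|z\|_X^2\le CR(\|z_0\|_X^2+I)$. Lemma \ref{window} with $\beta=0$ then gives
\begin{equation}\label{late}
\int_{R/M}^{3R}\|u\|^2dt\le C\cN_1 .
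\end{equation}

\emph{Step 2: high frequencies.} Fix $k\in C_c^\infty(0,1)$ with integral $1$. Let $h=(\varepsilon/R)^{1/2}$ and
\[
v(t)=\int k(r)u(t+hr)\,dr,\qquad W(t)=-\int k(r)\int_t^{t+hr}u(s)\,ds\,dr ,
\]
so that $\dot W=u-v$. Put $G_v=Pv+Bv$ and $G_W=PW+BW$. Since $B$ is Lipschitz, each of the functions
\[
v,\quad h\dot v,\quad h^{-1}G_v,\quad h^{-1}W,\quad \dot W,\quad h^{-2}G_W
\]
has norm at most $C\|u\|_{L^2(a,b+h;H)}$ in $L^2(a,b;H)$, for any $a<b$. By \eqref{energy} and \eqref{late}, $|E_W|\le C\cN_1/R+Ch^2I$ on $[0,2R]$. As $\|\dot W\|^2\le E_W+C\|W\|^2$, we obtain
\begin{equation}\label{high}
\int_0^{2R}\|u-v\|^2dt\le C\cN_2 .
\end{equation}

\emph{Step 3: low frequencies.} Let $Z=(v,\dot v)$ and $0\le s\le R/M$. By \eqref{energy}, \eqref{late} and \eqref{high},
\begin{equation}\label{low1}
E_v(s)\le\frac{C\cN_1}{Rh^2}+C\int_s^{3R}\|u\|^2dt\le C\cN_2+C\int_s^{R/M}\|v\|^2dt .
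\end{equation}
Both $\int_0^{2R}\|G_v\|^2$ and $D_{[0,2R]}(v)$ are at most $C\cN_2$. Apply Lemma \ref{growth} to $v$ on $[s,s+R]$, and bound its last term by Gronwall's inequality in $H\times H_{-1}$. This gives
\begin{equation}\label{low2}
\int_s^{s+R/M}\|v\|^2dt\le\frac C\ell\|Z(s)\|_X^2+C_\ell\big(\|Z(s)\|_*^2+\cN_2\big).
\end{equation}
Fix $\ell$ large. Then \eqref{low1} and \eqref{low2} imply $\|Z(s)\|_X^2\le C(\|Z(s)\|_*^2+\cN_2)$, with $C$ independent of $s$. On the other hand, \eqref{mainineq} on $[0,2s]$ gives $\|Z(s)\|_*^2\le C\cN_2+Cs^{-1}\|Z(s)\|_X^2$. For a fixed large $s$ we deduce $\|Z(s)\|_X^2\le C\cN_2$, and then $\|Z(0)\|_X^2\le C\cN_2$ by Gronwall's inequality.

Now \eqref{low2} at $s=0$ and \eqref{high} give $\int_0^{R/M}\|u\|^2\le C\cN_2$. Lemma \ref{growth} for $u$, with $\ell=R/M$, yields $I\le C\cN_2$.
\end{proof}

\section{Boundary observability of the wave equation with a potential}\label{sec4}

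Let $\Omega$ be either a compact connected smooth Riemannian manifold with nonempty boundary, or a bounded convex Euclidean domain. Let $\Gamma\subset\partial\Omega$, let $n$ be the outer normal, and write $\Box=\partial_t^2-\Delta$. We consider
\begin{equation}\label{wave}
\Box u+V(t,x)u=0\ \text{ in }\R\times\Omega,\qquad u=0\ \text{ on }\R\times\partial\Omega,
\end{equation}
with initial state $z_0\in X=H_0^1(\Omega)\times L^2(\Omega)$. Here $H_2=H^2\cap H_0^1$ and $C_0u=\partial_nu|_\Gamma$, which is admissible with values in $L^2(\Gamma)$ by Rellich's identity \cite{Li}.

\medskip
\noindent\textbf{Assumption I:} There is a real $\rho\in C^\infty(\overline\Omega)$ with $\nabla\rho\ne0$ and $\nabla^2\rho\ge0$ on $\overline\Omega$, and $\partial_n\rho\le0$ almost everywhere on $\partial\Omega\setminus\Gamma$.
\medskip

In a Euclidean domain one can take $\rho=e\cdot x$ and $\Gamma=\{e\cdot n>0\}$, for any unit vector $e$. This covers one side of a rectangle and one cap of a stadium. One end of a cylinder over a closed manifold is another example. In these three cases some rays never meet $\Gamma$.

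\begin{theorem}\label{geo}
Under Assumption I, for every $K>0$ there is $C>0$ with the following property. For every measurable complex $V$ with $|V|\le K$, the nonzero solutions of \eqref{wave} satisfy
\begin{equation}\label{geoineq}
\frac{\|z_0\|_X^2}{C\lambda(z_0)}\le\int_{-C\lambda(z_0)}^{C\lambda(z_0)}\int_\Gamma|\partial_nu|^2\,ds\,dt .
\end{equation}
The lower limit can be replaced by $0$ if $u_0=0$, if $u_1=0$, or if $V$ is real and $|\partial_tV|\le K$.
\end{theorem}

In particular a solution with $\partial_nu=0$ on $\R\times\Gamma$ is zero. No assumption is made on its growth in time.

\begin{proof}
We use a classical Carleman computation; compare \cite{BU,HI}. What matters here is that it is uniform in the complex frequency.

\begin{lemma}\label{carleman}
Let $\varphi=\tau e^\rho$ and, with $v=e^\varphi\phi$, let
\[
\|\phi\|_F=\|v\|_{L^2},\qquad\|\phi\|_S^2=\tau^2\|v\|_{L^2}^2+\|\nabla\rho\cdot\nabla v\|_{L^2}^2 .
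\]
For large $\tau$, \eqref{test} holds with $\delta=C\tau^{-1/2}$.
\end{lemma}

\begin{proof}
We have $e^\varphi(-\Delta-\zeta^2)\phi=L_1v+L_2v$, where
\[
L_1=-\Delta-|\nabla\varphi|^2-\Re\zeta^2,\qquad L_2=2\nabla\varphi\cdot\nabla+\Delta\varphi-i\Im\zeta^2 .
\]
Since $\langle L_1v,v\rangle$ is real and $\langle L_2v,v\rangle$ is imaginary, $\Re\langle L_1v,L_2v\rangle$ does not depend on $\zeta$. Integration by parts gives
\begin{align*}
2\Re\langle L_1v,L_2v\rangle={}&\int_\Omega4\nabla^2\varphi(\nabla v,\nabla\bar v)+\big(4\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-\Delta^2\varphi\big)|v|^2\\
&-2\int_{\partial\Omega}\partial_n\varphi\,|\partial_nv|^2 .
\end{align*}
As $\nabla^2\varphi\ge\tau e^\rho\,d\rho\otimes d\rho$, the right side is at least $c\tau\|\phi\|_S^2-C_\tau\|\partial_n\phi\|^2_{L^2(\Gamma)}$ for large $\tau$. The left side is at most $\|L_1v+L_2v\|_{L^2}^2$.
\end{proof}

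For $\tau\geq1$, \eqref{test} remains true with $\|\cdot\|_S$ replaced by the smaller norm $\|\cdot\|_F$. For this choice, multiplication by $V$ has size $K$ whatever $\tau$ is. Take $\tau$ so large that $K\delta<1$. The theorem follows from Theorem \ref{main}, Section \ref{sec3} and Remark \ref{linearform}.
\end{proof}

The next consequence compares two arbitrary solutions of a nonlinear equation. The unique continuation results of \cite{JL,LLo} concern solutions that are stationary, or analytic in time, on the observed region.

\begin{corollary}\label{nonlinear}
Let $\Omega\subset\R^2$ and $\Gamma=\{e\cdot n>0\}$. Let $f$ satisfy
\[
|f(s)-f(s')|\le C_f(1+|s|+|s'|)^p|s-s'|
\]
for some $p\ge1$. For every $R>0$ there is $C>0$, independent of $T$, with the following property. If $u$ and $\tilde u$ are Dirichlet solutions of $\Box u+f(u)=0$ with $\|z\|_X,\|\tilde z\|_X\le R$ on $[-T,T]$, then
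\[
\|z_0-\tilde z_0\|_*^2\le C\int_{-T}^T\int_\Gamma|\partial_nu-\partial_n\tilde u|^2\,ds\,dt+\frac CT\|z_0-\tilde z_0\|_X^2 .
\]
\end{corollary}

For a defocusing power, the bound $R$ follows from conservation of energy.

\begin{proof}
Choose coordinates $(x,y)$ with $\rho=y$, and extend functions by zero. For $\phi=u-\tilde u$ we have $|\Box\phi|\le V|\phi|$, with $V=C(1+|u|^p+|\tilde u|^p)\mathbf 1_\Omega$. Moreover
\[
\int\sup_x|u|^{2p}\,dy\le2p\|u\|_{L^{4p-2}}^{2p-1}\|\partial_xu\|_{L^2}\le C_R,
\]
and the same holds for $\tilde u$. In the notation of Lemma \ref{carleman},
\[
\sup_y\int|v|^2dx\le2\|v\|_{L^2}\|\partial_yv\|_{L^2}\le\|\phi\|_S^2 .
\]
Hence $\|\Box\phi\|_F\le K\|\phi\|_S$ with $K$ independent of $\tau$. For large $\tau$, \eqref{mainineq} applies with $g_\phi=0$.
\end{proof}

\noindent\textbf{Assumption II:} $\Omega=(0,a\pi)\times(0,L)$ and $\Gamma=(0,a\pi)\times\{0\}$.
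\medskip

Assumption I holds with $\rho=-y$. For $V=0$ and the modes $\sin(kx/a)\sin(\pi y/L)$, the observation over $(-T,T)$ is of order $T\lambda^{-2}\|z_0\|_X^2$. So the factor $\lambda^{-1}$ in \eqref{geoineq} is optimal. The next theorem shows that the order of the time is optimal even for uniqueness.

\begin{theorem}\label{rect}
Under Assumption II there is $C>0$ with the following property. For $0<K\le1$ and $T\ge1$ there are a complex potential with $|V|\le K$ and a nonzero solution of \eqref{wave} such that
\[
\lambda(z_0)\le\lambda_{|A|}(z_0)\le CT/K,\qquad u=0\ \text{ for }|t|\le T,\ y\le L/4 .
\]
\end{theorem}

\begin{proof}
As in \cite{AB}, we superpose waves of increasing frequency in thinner and thinner layers. Here we must also keep track of the frequency and of the boundary conditions. It suffices to find $u$ with $|\Box u|\le K|u|$ for $|t|\le T$. We then set $V=-\Box u/u$ where $|t|\leq T$ and $u\ne0$, and $V=0$ elsewhere.

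Let $y_n=\frac L4(1+2^{-n})$ and $J_n=(y_{2n+2},y_{2n+1})$ for $n\geq0$. Choose $\chi_n\in C_c^\infty(y_{2n+1},L)$ equal to $1$ on $[y_{2n},3L/4]$. Choose $\theta_n$ increasing from $0$ to $1$, with $\theta_n'\in C_c^\infty(J_n)$. We arrange that their $j$th derivatives are $O(4^{nj})$. Let $q=4^9$ and $\mu_n=q^n\mu_0$, where $a\mu_0$ is an integer and $\varepsilon=T/\mu_0\le1$. With $\Lambda$ the Dirichlet realization of $-\partial_y^2$, put
\[
w_n=\exp\big(-it(\sqrt{\mu_n^2+\Lambda}-\mu_n)\big)\chi_n,\qquad
u^0=\sum_{n\ge0}\sigma^n\sin(\mu_nx)e^{-i\mu_nt}\theta_nw_n ,
\]
where $\sigma>0$ is small. Since $0\le\sqrt{\mu^2+\Lambda}-\mu\le\Lambda/(2\mu)$,
\begin{equation}\label{static}
\|w_n-\chi_n\|_{C^3([-T,T]\times[0,L])}\le CT\mu_n^{-1}\|\chi_n\|_{H^7}\le C\varepsilon16^{-n}.
\end{equation}
Without the factor $\theta_n$, each term of $u^0$ is a free wave. So $\Box u^0=0$ outside the layers $y\in J_n$.

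In the layer $J_n$ the terms of index $k<n$ vanish, $\chi_n=0$, and $\chi_k=\theta_k=1$ for $k>n$. Let $\mu=\mu_{n+1}$ and $U=\sigma^{-n-1}u^0$, and write $[\phi]_j=\max_{|\alpha|\le j}\sup\mu^{-|\alpha|}|\partial^\alpha\phi|$, the supremum being over the layer. There
\[
\Box U=-\sigma^{-1}\sin(\mu_nx)e^{-i\mu_nt}\big(2\theta_n'\partial_yw_n+\theta_n''w_n\big).
\]
If $\sigma q^3\le1/2$, then \eqref{static} gives
\[
\big[U-\sin(\mu x)e^{-i\mu t}\big]_3\le C(\sigma q^3+\varepsilon/\sigma),\qquad[\Box U]_2\le C\varepsilon/\sigma .
\]
Let $Q(\phi,\psi)=\phi_t\psi_t-\phi_x\psi_x-\phi_y\psi_y$. For $\phi=\sin(\mu x)e^{-i\mu t}$ we have $Q(\phi,\phi)=-\mu^2e^{-2i\mu t}$. We can therefore fix $\sigma$ so that $|Q(U,U)|\ge\mu^2/2$ for all $n$ and all small $\varepsilon$. The function $h=-\Box U/(2Q(U,U))$ vanishes near the two ends of $J_n$ and satisfies $[h]_2\le C\varepsilon\mu^{-2}$. By the choice of $h$,
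\[
\Box(U+hU^2)=U\big(2h\Box U+4Q(U,h)+U\Box h\big).
\]
For small $\varepsilon$, the right side is bounded by $C\varepsilon|U+hU^2|$.

Define $u=\sigma^{n+1}(U+hU^2)$ in each layer, and $u=u^0$ elsewhere. Then $u$ is $C^2$, satisfies the boundary conditions, vanishes for $y\le L/4$, and obeys $|\Box u|\le C\varepsilon|u|$. Also $\|u\|_{C^2}\le C\mu_0^2$. For $L/2<y<3L/4$ we have $u(0)=\sum\sigma^n\sin\mu_nx$, so $\|z_0\|_X\ge c\mu_0$. Hence $\lambda_{|A|}(z_0)\le\|z_0\|_{H_2\times H_1}/\|z_0\|_X\le C\mu_0$. It remains to take $\mu_0$ comparable to a large multiple of $T/K$.
\end{proof}

\noindent\textbf{Assumption III:} $\Omega$ is the flat cylinder $(\R/2\pi a\mathbb Z)\times(0,L)$, and $\Gamma=\partial\Omega$.
\medskip

Assumption I holds again, so no nonzero solution is invisible for all $t\in\R$. Half of the time axis is not enough.

\begin{theorem}\label{cyl}
Under Assumption III there are a complex $V\in L^\infty(\R\times\Omega)$ and a nonzero finite energy solution of \eqref{wave} that is supported in $\{L/4\le y\le3L/4\}$ for all $t\ge0$. This system is not forward weakly observable, for any functions $\mathtt T$ and $\Psi$.
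\end{theorem}

The construction is carried out in the Appendix.

\begin{remark}
We do not know whether the potentials in Theorems \ref{rect} and \ref{cyl} can be taken real. By Theorem \ref{geo}, the potential in Theorem \ref{cyl} cannot be both real and uniformly Lipschitz in time.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemmas \ref{window}--\ref{trace}}
We write $f(t)=\|u(t)\|_S$ and $z_0=z(0)$. Duhamel's formula gives
\begin{equation}\label{duhamel}
\|z(t)\|_X\le\|z_0\|_X+C\Big|\int_0^t(f+g_u)\,ds\Big| .
\end{equation}

\begin{proof}[Proof of Lemma \ref{window}]
For $\zeta=\xi-i\beta$, let $\phi=\int e^{-i\zeta t}\chi u\,dt$. Then $\phi\in H_2$ and $(A_0-\zeta^2)\phi=\int e^{-i\zeta t}P(\chi u)\,dt$. Apply \eqref{test}, take $L^2$ norms in $\xi$, and use Plancherel's theorem:
\begin{align*}
\|e^{-\beta t}\chi u\|_{L^2(S)}\le{}&\delta\|e^{-\beta t}(\chi Pu+2\dot\chi\dot u+\ddot\chi u)\|_{L^2(F)}\\
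&+m\|e^{-\beta t}\chi C_0u\|_{L^2(Y)} .
\end{align*}
Since $\|Pu\|_F\le Kf+g_u$ and $K\delta<1$, the term containing $f$ is absorbed on the left.
\end{proof}

\begin{proof}[Proof of Lemma \ref{growth}]
Let $D=D_{[0,T]}(u)$ and
\[
G(t)=\|z_0\|_X+(TD)^{1/2}+\int_0^tf\,ds .
\]
By \eqref{duhamel}, $\|z\|_X\le CG$, and so $\dot G\le C_1G$. If $G(0)=0$ then $u=0$, so we assume $G>0$. We first prove that, for a fixed large $N\geq16$,
\begin{equation}\label{doubling}
G(2t)\le2^NG(t),\qquad0<t\le T/4 .
\end{equation}

Let $0<R\le T$, and let $s$ be a maximum point of $G(t)(R-t)^N$ on $[0,R]$. Suppose that $s>R/4$, and put
\[
\beta=\frac N{R-s},\qquad r=\frac{R-s}{\sqrt N}.
\]
Then $[s-r,s+r]\subset(0,R)$. We have $\dot G(s)=\beta G(s)$, so $\beta\le C_1$ and $r=\sqrt N/\beta\ge1$ for large $N$. By maximality, and since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
\[
G(t)\le G(s)\Big(1-\frac{t-s}{R-s}\Big)^{-N}\le e^{1+\beta(t-s)}G(s),\qquad|t-s|\le r .
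\]
Apply Lemma \ref{window} with this $\beta$ and with $\chi\in C_c^\infty(s-r,s+r)$ equal to $1$ on $[s-r/2,s]$. Since $D\le G(t)^2/r$ for every $t$, we get
\[
\int_{s-r/2}^sf^2\,dt\le\frac Cr\sup_{|t-s|\le r}e^{-2\beta(t-s)}G(t)^2\le\frac CrG(s)^2,
\]
with $C$ independent of $N$. By the Cauchy--Schwarz inequality,
\[
G(s)-G(s-1/\beta)\le C(\beta r)^{-1/2}G(s)=CN^{-1/4}G(s).
\]
But maximality also gives $G(s-1/\beta)\le(1+1/N)^{-N}G(s)\le G(s)/2$. For large $N$ this is a contradiction. Hence $s\le R/4$, and $G(R/2)(R/2)^N\le G(R/4)R^N$. This proves \eqref{doubling}.

Now let $M\ge4$ be a power of $2$ and $I=\int_0^{T/M}f^2$. Apply Lemma \ref{window} with $\beta=M/T$ and with $\chi\in C_c^\infty(0,T/2)$ equal to $1$ on $[\ell,T/4]$. With $C$ independent of $M$,
\[
\int_\ell^{T/M}f^2\,dt\le CD+\frac C\ell\sup_{[0,\ell]}\|z\|_X^2+\frac{Ce^{-M/2}}TG(T/2)^2 .
\]
By \eqref{duhamel}, the second term is at most $C(\ell^{-1}\|z_0\|_X^2+D+\int_0^\ell f^2)$. By \eqref{doubling}, $G(T/2)\le M^NG(T/M)$, so the third term is at most
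\[
Ce^{-M/2}M^{2N}\big(T^{-1}\|z_0\|_X^2+D+I\big).
\]
Add $\int_0^\ell f^2$ to both sides, and fix $M$ so large that the multiple of $I$ is absorbed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trace}]
By expansion in eigenvectors, it suffices to treat the scalar equation $\ddot u+\lambda^2u=p$, with $\lambda$ bounded below. If $\lambda>\ell$, the last term of the inequality suffices. Let $\lambda\le\ell$, and let $u^0$ be the free solution with the same data. Then
\[
\int_0^\lambda|u^0|^2dt\ge c\big(\lambda|u(0)|^2+\lambda^{-1}|\dot u(0)|^2\big).
\]
On $[0,\lambda]$ we have $|u-u^0|\le\lambda^{-1}\int_0^\lambda|p|$. Therefore $\int_0^\lambda|u-u^0|^2\le\int_0^\lambda|p|^2$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
$(i)$ We may assume that $T$ is large. Let $T_1=T/M$, $D=D_{[-T,T]}(u)$ and $I=\int_{-T_1}^{T_1}f^2$, and let $1\le\ell\le T_1/2$. Lemma \ref{growth}, applied to $u(t)$ and to $u(-t)$, gives
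\[
I\le C\Big(D+\frac1\ell\|z_0\|_X^2+\int_{-\ell}^\ell f^2\,dt\Big).
\]
We bound the last integral by Lemma \ref{window}, with $\beta=0$ and a cutoff supported in $(-2\ell,2\ell)$. This is the step that needs observation on both sides of $t=0$. Together with \eqref{duhamel} it yields
\[
I\le CD+\frac C\ell\|z_0\|_X^2+\frac C\ell\Big(\int_{-2\ell}^{2\ell}f\,dt\Big)^2 .
\]
The last term need not be small for any given $\ell$, but it is small on logarithmic average. Indeed, Hardy's inequality gives
\[
\int_0^{T_1/2}\Big(\int_{-2\ell}^{2\ell}f\,dt\Big)^2\frac{d\ell}{\ell^2}\le16I .
\]
Averaging over $e^{-\gamma}T_1/2\le\ell\le T_1/2$ with respect to $d\ell/\ell$, we obtain, for $T_1\ge2e^\gamma$,
\[
I\le CD+\frac{Ce^\gamma}T\|z_0\|_X^2+\frac C\gamma I .
\]
Fix $\gamma$ large. Then $I\le C(D+T^{-1}\|z_0\|_X^2)$, and Lemma \ref{trace} with $\ell=T_1$ proves \eqref{mainineq}.

$(ii)$ Let $\|\phi\|_H=1$. If $\|(A_0-\zeta^2)\phi\|_F>K\|\phi\|_S$, then \eqref{test} holds with $\delta=1/K$. Otherwise $u=e^{i\zeta t}\phi$ solves \eqref{system} with the rank one operator
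\[
B=-\|\phi\|_S^{-2}\langle\,\cdot\,,\phi\rangle_S\,(A_0-\zeta^2)\phi,
\]
which has size $K$. In this case $\|(A_0-\zeta^2)\phi\|_H\le C$, so $|\zeta-\lambda||\zeta+\lambda|\le C$ for some real $\lambda$. Both factors are at least $|\Im\zeta|$, and one of them is at least $|\zeta|$. With $\nu=1+|\zeta|$, we deduce $|\Im\zeta|\le C/\nu$.

Next, $\|\phi\|_{H_1}^2\le|\zeta|^2+C$, so $\|z_0\|_X^2\le C\nu^2$. Also
\[
\|z_0\|_*^2=\|\phi\|_{H_{1/2}}^2+|\zeta|^2\|\phi\|_{H_{-1/2}}^2\ge\max(c,2|\zeta|)\ge c'\nu .
\]
Take $T$ in \eqref{linear} to be a large fixed multiple of $\nu$. Then $|e^{i\zeta t}|\le C$ for $|t|\le T$, and we obtain $\nu\le C\nu\|C_0\phi\|_Y^2$. This is \eqref{test} with a uniform $m$. \qed

\subsection{Proof of Theorem \ref{cyl}}
After a dilation and a translation, the cylinder is $-1<y<3$. For a large $t_0$ we construct a nonzero $C^1$ function on $\{t\ge t_0\}$, supported in $0\le y\le2$, with $|\Box u|\le C|u|$. We then define $V$ as in the proof of Theorem \ref{rect}, continue $u$ to $t<t_0$ as a free wave, and translate time. For $t\geq1$ and $0<y<2$ put
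\[
d(y)=\min(y,2-y),\qquad\cA(t,y)=\frac{d(y)^{11}}{t^2},\qquad r(t,y)=\frac{d(y)^5}t .
\]
The solution will have local amplitude $\cA$ and local wavelength $r$.

\emph{Step 1: packets drifting inward.} Fix real $b\in C_c^\infty(1/8,2)$ equal to $1$ on $[1/4,1]$. Fix a smooth $\kappa$ equal to $1$ for $y\le1$ and to $0$ for $y\ge3/2$. For $T=2^j$ with $j\ge1$, $w=2^{-n}$ with $n\ge0$, and $\mu\ge Tw^{-5}$, set
\begin{gather*}
v=\frac wT,\qquad\omega=\frac\mu{\sqrt{1-v^2}},\qquad\xi=\frac yw-\frac tT,\qquad\gamma=\frac{i(1-v^2)}{2\omega w^2},\\
\psi(t,y)=\kappa(y)\big(b(\xi)+\gamma t\,b''(\xi)\big)e^{i\omega(vy-t)} .
\end{gather*}
We also use the mirror images $\psi(t,2-y)$. We index all these packets by $p=(j,n,\pm)$ and give them the amplitudes $\alpha_p=T^{-2}w^{11}$. On the support of $\psi_p$, with absolute constants,
\begin{equation}\label{support}
t\le\frac{2T}w,\qquad\frac{d(y)}w\asymp1+\frac tT,\qquad\alpha_p\asymp\cA\,\Big(\frac tT\Big)^2\Big(1+\frac tT\Big)^{-11}.
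\end{equation}
In particular $|\gamma|t\le w^2$, so $|\psi_p|$ is bounded by an absolute constant. For each $j$, boundedly many packets are present at a given point. Moreover, at every point some packet satisfies
\begin{equation}\label{plateau}
|\psi_p|=1,\qquad\alpha_p\ge\cA/64 .
\end{equation}
For $y\le1$, it is the one with $1/2<y/w\le1$ and $1/8<t/T\le1/4$.

Let $\mathcal K_p=\partial_t^2-\partial_y^2+\mu_p^2$. If the factor $\kappa$ is omitted, a direct computation gives
\[
\mathcal K_p\psi=-\gamma\big(t(1-v^2)w^{-2}b''''(\xi)+2T^{-1}b'''(\xi)\big)e^{i\omega(vy-t)},
\]
which is bounded for $t\le 2T/w$. In Step 2 we choose $\mu_p\in a^{-1}\mathbb N$ with $Tw^{-5}\le\mu_p\le CTw^{-5}$. Each $y$-derivative then costs at most $Cw^{-4}$. Since $r\le d^4$, and $w^{-1}\asymp1+t/T$ where $\kappa'\ne0$, we get
\begin{equation}\label{error}
|\mathcal K_p\psi_p|+r|\partial_y\mathcal K_p\psi_p|\le C(1+t/T)^8 .
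\end{equation}
Define
\[
u^0=\sum_p\alpha_pe^{i\mu_px}\,\Re\psi_p,\qquad e=\Box u^0=\sum_p\alpha_pe^{i\mu_px}\,\Re\mathcal K_p\psi_p .
\]
By \eqref{support} and \eqref{error}, the first series converges locally in $C^1$ and the second locally uniformly. They satisfy $|u^0|+r|\nabla_{t,x,y}u^0|+|e|\le C\cA$. It remains to move the error $e$ away from the zeros of $u^0$.

\emph{Step 2: times at which $u^0$ is large for all $x$.} We choose constants in the order $N$, $N'$, $R$, $q$, $t_0$. For a point $(t_*,y_*)$ with $t_*\ge t_0$, let $\cA_*$ and $r_*$ be the values of $\cA$ and $r$ there, and let
\[
Q_R=\{|t-t_*|\le Rr_*,\ |y-y_*|\le Rr_*\}.
\]
If $t_0\ge2R$, then $t/t_*$ and $d(y)/d(y_*)$ lie in $[1/2,2]$ on $Q_R$. Call a packet \emph{active} if its support meets $Q_R$ and $2^{-N}\le t_*/T\le2^N$. By \eqref{support}, the amplitudes of the active packets sum to at most $C_2\cA_*$, and the other packets contribute at most $C_22^{-N}\cA_*$ to $u^0$ on $Q_R$. Here $C_2$ is absolute. Fix $N\geq3$ with $C_22^{-N}\le10^{-3}$.

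For active packets we have $C_N^{-1}\le Tw^{-5}r_*\le C_N$. Their indices $j$, and their indices $n$, differ by less than an integer $N'$ that depends only on $N$. Number the classes of $(j\bmod N',\,n\bmod N',\,\pm)$ by distinct integers $c(p)\in[0,2N'^2)$, and set
\[
\mu_p=\mu_*q^{c(p)}Tw^{-5},
\]
where $\mu_*\ge1$ is a fixed element of $a^{-1}\mathbb N$ and $q$ is a large integer. The time frequencies $\omega_1<\dots<\omega_k$ of the active packets then satisfy
\[
\frac1{C_Nr_*}\le\omega_1,\qquad\frac{\omega_{i+1}}{\omega_i}\ge q':=\frac q{2C_N^2},\qquad\omega_k\le\frac C{r_*}.
\]
Put $R=4+14C_N$ and $c_i=\psi_i(t_*,y_*)$. The gradient of $e^{i\omega_it}\psi_i$ is $O(d(y_*)^{-4})$. Hence, on $Q_R$,
\[
\psi_i(t_*+s,y)=c_ie^{-i\omega_is}+O(1/t_0),
\]
with a constant independent of $t_0$.

We choose successively $s_0=2r_*$ and $s_i\in[s_{i-1},s_{i-1}+2\pi/\omega_i]$. We require $\Re(c_ie^{-i\omega_is_i})$ to equal $1$ for the packet in \eqref{plateau}, and $0$ for all the others. Let $J=[s_k,s_k+1/(q'\omega_k)]$. If $q'\geq2$, then $J\subset[2r_*,(R-2)r_*]$ and $\omega_i|s-s_i|\le14/q'$ for all $s\in J$ and all $i$. Taking $q$ large and then $t_0$ large, we obtain $|J|\ge cr_*$ and
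\begin{equation}\label{good}
|u^0(t,x,y)|\ge\cA_*/100\qquad\text{for }t\in t_*+J,\ |y-y_*|\le Rr_*,\ \text{and all }x .
\end{equation}

\emph{Step 3: moving the error to those times.} The constants below do not depend on $t_0$. Take a maximal family of points $(t_l,y_l)\in[t_0,\infty)\times(0,2)$ whose boxes $Q_{1/8}^l$ are disjoint. Since $|\nabla r|\le6/t$, for large $t_0$ the boxes $Q_{1/2}^l$ cover this region and the boxes $Q_R^l$ have bounded overlap. Let $\theta_l\in C_c^\infty(Q_1^l)$ be a partition of unity on the region, with $|\partial_y\theta_l|\le C/r_l$.

Let $v_l$ solve $\Box v_l=-\theta_le$ on the infinite cylinder, with $v_l=0$ for $t\le t_l-r_l$. For $t\le t_l+(R-2)r_l$, finite speed of propagation keeps $v_l$ supported in $Q_R^l$. For a function $\phi(y)$ supported in an interval of length $2r_l$, we have
\[
\|\hat\phi\|_{L^1}\le C\big(\sup|\phi|+r_l\sup|\phi'|\big).
\]
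We apply this bound and Duhamel's formula in Fourier variables to each packet, and we sum using \eqref{support} and \eqref{error}. For the same times, $v_l$ is $C^1$ and
\begin{equation}\label{corrector}
|v_l|+r_l|\nabla_{t,x,y}v_l|\le Cr_l^2\cA_l .
\end{equation}

Let $\sigma_l(t)$ pass from $1$ to $0$ inside the interval $t_l+J_l$ of Step 2, with $|\dot\sigma_l|\le C/r_l$ and $|\ddot\sigma_l|\le C/r_l^2$. Put $u=u^0+\sum_l\sigma_lv_l$. Since $\sigma_l=1$ on the support of $\theta_l$,
\[
\Box u=\sum_l\big(2\dot\sigma_l\,\partial_tv_l+\ddot\sigma_lv_l\big),\qquad t\ge t_0 .
\]
By \eqref{corrector} this is $O(\cA)$, and by \eqref{good} it is supported where $|u^0|\ge c\cA$. Moreover $|u-u^0|\le C\cA/t_0^2$. For large $t_0$ we conclude that $u\not\equiv0$ and $|\Box u|\le C|u|$. Finally $|u|+|\nabla_{t,x,y}u|\le Cd(y)^6/t$, so the extension of $u$ by zero is $C^1$ and satisfies the same inequality. \qed

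\end{document}
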